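\documentclass{amsart}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Acc}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}

\begin{document}

\title[Reachability in Flip Graphs]{Reachability in Flip Graphs for Matrix Multiplication\\ Is Undecidable in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that no algorithm decides whether two matrix multiplication schemes are connected by flips, or whether a reduction can be reached from a given scheme. This holds over every field that is not algebraic over a finite field, for every sufficiently large fixed square format, and in every level that is at least six times the optimal rank. If the search may also raise the rank by up to $c\geq1$, and the format is large in terms of~$c$, then in these levels no algorithm can even distinguish the schemes that lead to an optimal scheme from those that the search cannot improve at all.
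\end{abstract}

\maketitle

\section{Introduction}

A search in the flip graph does not know when to give up. Kauers and Moosbauer~\cite{KM} introduced this graph in order to find matrix multiplication schemes with few multiplications. Its vertices are the correct schemes. Its edges are flips, which preserve the number of multiplications, and reductions, which lower it. Random walks along these edges have produced a series of records for small formats~\cite{KM,AIH,MP}. When a walk stops making progress, we would like to know whether there is anything left to find. Accordingly, Kauers and Moosbauer ask for an efficient test of whether two schemes are connected within one level, and for a systematic way of finding the reductions that can be reached from a scheme~\cite[Questions 4 and~5]{KM}. They also ask what can be gained from moves that change more than two terms or that increase the rank~\cite[Questions 2 and~3]{KM}.

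It is known that all schemes become connected if the rank may increase without limit~\cite[Thm.~9]{KM}. Over~$\Z_2$, the plus transitions of Arai, Ichikawa and Hukushima suffice for this~\cite{AIH,MGLM,Ko}. Implementations keep the increase small, and then these theorems do not apply. For polynomial multiplication over large fields, Chen and Kauers~\cite{CK} reach an optimal scheme from the standard one without any increase. In the other direction, Agarwal~\cite{Ag} proves that many terms of a particular scheme of rank~48 have to change in any improvement, and points out that this leaves the question of reachable reductions open.

In this paper we show that Questions 4 and~5 have a negative answer, regardless of running time. Let the ground field be $\Q$, or any other field that is not algebraic over a finite field, and let $R(n)$ be the optimal rank for $n\times n$ matrices. For every sufficiently large~$n$ and every $r\geq6R(n)$, both problems are undecidable in level~$r$ of the $(n,n,n)$-flip graph (Thm.~\ref{thm:flips}). The format and the level are fixed, and only the coefficients of the schemes vary. Since $R(n)=O(n^{2.81})$~\cite{St}, this includes levels far below the standard algorithm.

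The remedies suggested by Questions 2 and~3 do not help as long as they are bounded. Suppose that a path may also split terms and exceed its initial rank by up to~$c$, where $c\geq1$ is at most a small constant times~$n^{1/17}$. In the same levels we construct a sequence of schemes in which every member either leads to all optimal schemes or leads to no lower level, and it is undecidable which is the case (Thm.~\ref{thm:splits}). This remains true if every correct replacement of up to $c$ terms is admitted as an edge.

These results do not stem from the hardness of tensor rank, which is NP-hard over~$\Q$~\cite{Ha} and undecidable over~$\Z$~\cite{Sh}. They also hold over~$\mathbb{C}$, where tensor rank is computable. They say nothing about finite fields, where each level is finite, or about the small formats used in current searches.

The idea is to let a single term of a scheme store the configuration of a register machine, and to let flips carry this term through a network formed by the other terms. The machine is described in Sect.~\ref{sec:machine} and the network in Sect.~\ref{sec:network}. Simulations of this general kind are familiar from sliding-block puzzles~\cite{HD}. The main work is to exclude all unintended paths. We do so by lifting the terms to a larger space that keeps track of the computation. This is done for flips in Sect.~\ref{sec:flips} and for general local moves in Sect.~\ref{sec:splits}.

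\section{Schemes and Paths}\label{sec:schemes}

Throughout, $K$ is a field that is not algebraic over a finite field. It therefore contains an element $\theta\neq0$ that is not a root of unity. In characteristic zero we take $\theta=2$.

Let $U=V=W=K^{n\times n}$. A \emph{term} is a nonzero tensor $a\otimes b\otimes w\in U\otimes V\otimes W$. We call $a\otimes b$ its \emph{token}, and we regard elements of $U\otimes V$ as matrices, so that tokens have rank one. Scalars can be moved freely between the factors, and two terms \emph{share} a factor if the respective factors are proportional. A \emph{scheme} is a finite multiset of terms whose sum is the matrix multiplication tensor $\sum_{i,j,k=1}^n a_{i,j}\otimes b_{j,k}\otimes c_{k,i}$. Its \emph{rank} is the number of terms, which is at least~$n^2$. The schemes of rank~$r$ form \emph{level}~$r$.

\begin{definition}
The following moves may be applied with the three factors in any order. Terms that become zero are discarded.
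\begin{enumerate}
\item If the tokens $z,z'$ share a factor and $\lambda\in K$, a \emph{flip} replaces $z\otimes w$ and $z'\otimes w'$ by
\[
(z+\lambda z')\otimes w\quad\text{and}\quad z'\otimes(w'-\lambda w).
\]
We say that it \emph{adds} $\lambda z'$ to~$z$.
\item If there are terms $a\otimes b_i\otimes w_i$ $(i=0,\dots,j)$ with $b_0=\sum_{i>0}\lambda_ib_i$, the scheme is \emph{reducible}. A \emph{reduction} deletes the term with $i=0$ and replaces the other $w_i$ by $w_i+\lambda_iw_0$.
\item A \emph{split} replaces $z\otimes w$ by two terms $z\otimes w'$ and $z\otimes(w-w')$.
\end{enumerate}
A \emph{path} is a sequence of moves. It has \emph{overhead}~$c$ if the rank never exceeds its initial value by more than~$c$.
\end{definition}

Flips and reductions are those of~\cite{KM}. A plus transition~\cite{AIH} is a split followed by a flip. The inverse of a split is a reduction, which we call a \emph{merge}. A general reduction can be carried out one index~$i$ at a time, by steps that replace at most two terms by at most two terms and never exceed the initial rank.

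In~\cite{KM}, the vertices are orbits of schemes under the symmetry group. Symmetries preserve the rank and map moves to moves. Hence the levels that can be reached from a scheme are the same as those that can be reached from its orbit, and we can work with the schemes themselves.

We first record that there is always a path if there is enough room. The proof follows the idea of~\cite[Thm.~9]{KM}, treating one coordinate at a time. Cancelling pairs are used in a similar way in~\cite{Ko}.

\begin{lemma}\label{lem:slices}
Let $T,T'$ be multisets of terms with the same sum, and suppose that their first factors lie in a space of dimension~$d$. If $T$ is part of a scheme of rank~$r$, then there is a path that replaces $T$ by~$T'$ and on which the rank is at most $r+|T'|+d+3$.
\end{lemma}
\begin{proof}
With overhead~3 we can add any pair $\pm a\otimes b\otimes w$ to a scheme. Indeed, two splits of an existing term give back this term together with some such pair. To change $b$ into~$b'$, we split $a\otimes(b-b')\otimes w$ off the positive term and merge it with the negative one. The other factors are changed in the same way.

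Now go through a basis of~$W$. For each basis vector~$w$ we keep a buffer of terms with third factor~$w$. Whenever it has more than $d$ terms, their first factors are dependent, and we apply a reduction. We move the $w$-component of each term of~$T$ into the buffer, using a split if necessary. For each term of~$T'$, we create its $w$-component together with its negative. The negative goes into the buffer, and the component is merged with the part of the term that has been built before. At the end of the round the buffer has sum zero. So its first factors are dependent unless it is empty, and reductions remove it.
\end{proof}

Our schemes consist of a small part that performs a computation and a large part that makes the sum correct.

\begin{definition}
A \emph{core} is a set of terms whose third factors form a basis of a space $W_0\subseteq W$, together with spaces $U_0\subseteq U$ and $V_0\subseteq V$ that contain their first and second factors. Its \emph{size} is the largest of the three dimensions. A \emph{$\rho$-padding} is a set of terms that completes the core to a scheme, such that any $\rho$ or fewer of its first factors are linearly independent modulo~$U_0$, and likewise for the other factors modulo $V_0$ and~$W_0$.
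\end{definition}

This kind of independence goes back to Kruskal~\cite{Kr}. We obtain it by the interpolation trick used in Lagrange coded computing~\cite{Yu}. From now on, $S^*$ is an arbitrary fixed scheme for the format under consideration, $R$ is its rank, and $K_0\subseteq K$ is the field generated by $\theta$ and the coefficients of~$S^*$. As $K_0$ is finitely generated, we can compute in it.

\begin{lemma}\label{lem:padding}
Let $\rho\geq2$ and $r\geq6R$. Given a core over $K_0$ of size~$N$ with $4N+3\rho+3\leq n^2$, we can compute a $\rho$-padding $P_1\cup P_2$ over $K_0$ that gives a scheme of rank~$r$. Here $|P_1|\leq3(R+N+\rho)$, the terms of $P_2$ have sum zero, and their first factors lie in a space of dimension~$\rho$.
\end{lemma}
\begin{proof}
Let $a_i\otimes b_i\otimes w_i$ $(i=1,\dots,q)$ be the terms of~$S^*$ and the negatives of the terms of the core, so that $q\leq R+N$. Choose distinct elements $t_1,\dots,t_q,s_1,s_2,\ldots$ of $K_0$ and vectors $u_0,\dots,u_{2\rho-1}$ that are independent modulo~$U_0$. Let $\tilde a(t)$ be the polynomial of degree less than~$q$ with $\tilde a(t_i)=a_i$. For a parameter~$\xi$, put
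\[
a(t)=\tilde a(t)+\xi\prod_{i=1}^q(t-t_i)\sum_{j<\rho}t^ju_j,\qquad a'(t)=\sum_{j<\rho}t^ju_{\rho+j},
\]
and define $b,b',w,w'$ analogously. By interpolation there are $\lambda_1,\dots,\lambda_{3(q+\rho)}$ with $\sum_i\varphi(t_i)=\sum_l\lambda_l\varphi(s_l)$ for all polynomials $\varphi$ of degree less than $3(q+\rho)$. Let $P_1$ consist of the tensors $\lambda_l\,a(s_l)\otimes b(s_l)\otimes w(s_l)$ with $\lambda_l\neq0$. Together with the core they have the correct sum.

The number $d$ of missing terms is at least $3R-4N-3\rho\geq2n^2\geq3\rho$. The weights $\lambda'_l=\prod_{l'\leq d,\,l'\neq l}(s_l-s_{l'})^{-1}$ satisfy $\sum_{l\leq d}\lambda_l'\varphi(s_l)=0$ whenever $\deg\varphi\leq d-2$. So the $d$ terms $\lambda'_l\,a'(s_l)\otimes b'(s_l)\otimes w'(s_l)$ have sum zero. They form~$P_2$.

If we divide the $a(s_l)$ by~$\xi$ and set $1/\xi=0$, then any $\rho$ first factors are independent modulo~$U_0$, by Vandermonde's determinant. The same applies to the other factors. So all but finitely many $\xi$ give a $\rho$-padding, and we find one by trying powers of~$\theta$.
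\end{proof}

\section{The Machine}\label{sec:machine}

We start from Conway's encoding of register machines by Collatz-like functions~\cite{Co}. We need it in the following form.

\begin{lemma}\label{lem:conway}
There are an undecidable set $\Acc\subseteq\N$, computable positive integers $\inn(k,i)$ and $\out(i)$ for $k,i\in\N$, and a partial function $f\colon\Z\to\Z$ of the form
\[
f(pu+j)=p_ju+o_j\qquad(u\in\Z,\ j\in J\subseteq\{0,\dots,p-1\})
\]
with integers $p,p_j\geq1$ and~$o_j$, such that the following hold.
\begin{enumerate}
\item $f$ has no periodic point.
\item If $k\in\Acc$, then for every $i$ the trajectory of $\inn(k,i)$ contains $\out(i)$.
\item If $k\notin\Acc$, then the trajectories of all the numbers $\inn(k,i)$ and $\out(i)$ $(i\in\N)$ are pairwise disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a register machine that halts on an undecidable set $\Acc$ of inputs~\cite{Mi}. A step depends on the state and on which registers are empty, and it changes each register by at most one. Add a clock register that is incremented in every step. In the halting state, let the machine instead decrement all nonempty registers, until all are empty.

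Assign distinct odd primes to the states and the registers, and let $p$ be their product. The code of a configuration is the prime of its state times the product of the register primes, each raised to the content of its register. A step multiplies the code by a positive rational number that only depends on which prime factors of~$p$ divide the code, and its denominator is a product of distinct such primes. Use the same multiplier for every integer that is divisible by exactly one state prime, unless it is divisible by the halting prime and by no register prime. This defines~$f$, and $f$ has the required form.

The number $0$ is not in the domain of~$f$. The exponent of the halting prime never decreases. While it is zero the clock exponent increases, and while it is positive the absolute value decreases. This gives~(1). Let $\inn(k,i)$ be $2^i$ times the code of the initial configuration for input~$k$, and let $\out(i)$ be $2^i$ times the halting prime. Then (2) and~(3) follow from $f(2u)=2f(u)$ and the fact that $f$ preserves the exponent of~$2$.
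\end{proof}

A scheme cannot inspect residues, so we replace the division by repeated subtraction. The \emph{rooms} are the elements of $\{*\}\cup J$. A \emph{point} is a triple $s=(q;x,y)$ with a room~$q$ and $x,y\in K\cup\{\infty\}$. We use the following \emph{rules}, where $j\in J$:
\begin{alignat*}{3}
&\text{loops:}\quad&(*;x,y)&\mapsto(*;\theta^{-p}x,\theta y),&\qquad(j;x,y)&\mapsto(j;\theta^{-1}x,\theta^{p_j}y),\\
&\text{exits:}\quad&(*;x,y)&\mapsto(j;y,\theta^{-j}x)\ \text{ if }x=\theta^j,&\qquad(j;x,y)&\mapsto(*;\theta^{o_j}y,x)\ \text{ if }x=1.
\end{alignat*}
Let $\eta$ be the number of rules. Let $\G$ be the graph on the points that has an edge from $s$ to $e(s)$ whenever the rule~$e$ applies to~$s$. For $u\in\Z$ write $[u]=(*;\theta^u,1)$.

\begin{lemma}\label{lem:forest}
Each point with $x,y\in\{0,\infty\}$ forms a component of~$\G$, with a single edge from the point to itself. The rest of~$\G$, viewed as an undirected graph, is a forest. Two points $[u]$ and $[u']$ are in the same component if and only if the trajectories of $u$ and $u'$ meet. If $u>0$ is in the domain of~$f$, there is a directed path from $[u]$ to $[f(u)]$ whose points have coordinates in~$K_0$.
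\end{lemma}
\begin{proof}
No exit starts or ends at a point with $x,y\in\{0,\infty\}$. Since $\theta$ is not a root of unity, the loops partition the other points into two-sided infinite paths, which we call tracks. At most one exit edge leaves a track. Each track has at most one point with $y=1$, and exit edges end at such points. From $[pu+j]$ we get to $(*;\theta^j,\theta^u)$ along a track. If $j\in J$, we continue to $(j;\theta^u,1)$, then to $(j;1,\theta^{p_ju})$, and then to $[f(pu+j)]$. For $u\geq0$ this path is directed.

Contracting the tracks gives a directed graph in which all outdegrees are at most one. In such a graph, two vertices are connected exactly if their forward paths meet, and every cycle is directed. A track on a cycle has an exit and a point with $y=1$, so in room~$*$ it is the track of some~$[u]$. Then $u$ is periodic, which is impossible.
\end{proof}

\section{The Network}\label{sec:network}

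The construction depends on integers $D\geq\sigma\geq1$ and $h\geq3$. Let $X=K^{D+1}\otimes K^{D+1}$. To a point $s=(q;x,y)$ we assign the vector $v(s)=(x^iy^j)_{0\leq i,j\leq D}\in X$, using homogeneous coordinates at~$\infty$. Different points of a room have non-proportional vectors. Every rule~$e$ is induced by an invertible linear map $g_e$ of~$X$, in the sense that $g_ev(s)$ is proportional to $v(e(s))$. For a loop, $g_e$ is diagonal. We scale it so that its entries are positive powers of~$\theta$. Then $1$ is not an eigenvalue of $g_e\otimes g_e$.

Let $X_e=X$ for a loop, and $X_e=(1,x,\dots,x^D)\otimes K^{D+1}$ for an exit that requires the value~$x$. A rule~$e$ applies to a point~$s$ of the room it starts from if and only if $v(s)\in X_e$. The space $X_e$ has a basis $(u_\mu)$ in which the coordinates of these $v(s)$ are monomials. The index $\mu$ is the exponent, a pair for a loop and a single number for an exit.

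Let $H\subseteq X\otimes X$ be the space of Hankel matrices, whose entry $M_{\mu\nu}$ only depends on $\mu+\nu$. It contains every $v(s)\otimes v(s)$ and is preserved by every $g_e\otimes g_e$. Within $X_e\otimes X_e$, the space $H_e=H\cap(X_e\otimes X_e)$ is defined by at most $(D+1)^4$ equations
\begin{equation}\label{eq:hankel}
M_{\mu\nu}=M_{\mu'\nu'}\qquad\text{with }\mu+\nu=\mu'+\nu',\ \mu\neq\mu',\ \nu\neq\nu'.
\end{equation}

In $U$ we choose independent copies $U_q$ and $U_{e,i}$ of~$X$, for all rooms~$q$, all rules~$e$, and $0<i<h$. We call them \emph{blocks}. For a rule $e$ from room $q$ to room~$q'$, let $\alpha_{e,0}$ be the identification $X\to U_q$, let $\alpha_{e,i}$ be the identification $X\to U_{e,i}$, and let $\alpha_{e,h}$ be $g_e$ followed by the identification $X\to U_{q'}$. In the same way we choose blocks $V_q,V_{e,i}$ in $V$ and define maps~$\beta_{e,i}$. For $t=0,\dots,2h$ put
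\[
\gamma_{e,t}=\alpha_{e,\lfloor t/2\rfloor}\otimes\beta_{e,\lceil t/2\rceil}\colon X\otimes X\to U\otimes V.
\]
The images of these maps are called \emph{cells}. The cells of~$e$ form a staircase from the \emph{room cell} $U_q\otimes V_q$ to the room cell $U_{q'}\otimes V_{q'}$. The others are \emph{inner cells}, and each of them belongs to only one pair~$(e,t)$. Note that
\begin{equation}\label{eq:steps}
\gamma_{e,2i+1}-\gamma_{e,2i}=\alpha_{e,i}\otimes(\beta_{e,i+1}-\beta_{e,i}),\qquad
\gamma_{e,2i}-\gamma_{e,2i-1}=(\alpha_{e,i}-\alpha_{e,i-1})\otimes\beta_{e,i}.
\end{equation}

For $t=1,\dots,2h$ we choose a space $G_{e,t}\subseteq X_e\otimes X_e$, called a \emph{gate}, of one of two kinds.
\begin{itemize}
\item A \emph{full} gate is $X_e\otimes X_e$, with the basis $(u_\mu\otimes u_\nu)$.
\item A \emph{restricted} gate is the hyperplane given by one equation~\eqref{eq:hankel}. Its basis is obtained by replacing the two vectors $u_\mu\otimes u_\nu$ and $u_{\mu'}\otimes u_{\nu'}$ with $(u_\mu+u_{\mu'})\otimes(u_\nu+u_{\nu'})$.
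\end{itemize}
The \emph{tokens of the gate} are the images of its basis under $\gamma_{e,t}-\gamma_{e,t-1}$. By~\eqref{eq:steps}, they have rank one and are linearly independent.

\begin{lemma}\label{lem:cross}
Let $s$ be a point with finite coordinates to which $e$ applies, and let $M=v(s)\otimes v(s)$. Suppose that a core contains the tokens of $G_{e,t}$ and the token $\gamma_{e,t-1}(M)$. Then there is a path, involving only these terms, to a core in which this token is replaced by $\gamma_{e,t}(M)$ and all other tokens are the same. For a full gate the path consists of flips. For a restricted gate it has overhead~$1$.
\end{lemma}
\begin{proof}
Write $v(s)=\sum_\mu v_\mu u_\mu$ with $v_0=1$, and let $z_{\mu\nu}$ be the image of $u_\mu\otimes u_\nu$. For a full gate, add $v_\mu z_{\mu\nu}$ to $z_{0\nu}$ for all $\mu\neq0$ and all~$\nu$. The resulting tokens share their first factor, so further flips turn the one with $\nu=0$ into $(\gamma_{e,t}-\gamma_{e,t-1})(M)$. By~\eqref{eq:steps}, it shares a factor with $\gamma_{e,t-1}(M)$. Add it to this token, and then restore the tokens of the gate by the opposite additions. If $w$ is the third factor of the moving term, the net effect on the gate is that $M_{\mu\nu}w$ is subtracted from the third factor belonging to~$z_{\mu\nu}$.

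For a restricted gate, split the exceptional term into two terms with the tokens $z_{\mu\nu}+z_{\mu\nu'}$ and $z_{\mu'\nu}+z_{\mu'\nu'}$. Two flips turn these into $z_{\mu\nu}$ and $z_{\mu'\nu'}$, still with equal third factors. Now proceed as for a full gate. (If a third factor vanishes along the way, an addition involving it is a merge, a split, or no move at all.) Since $M$ satisfies~\eqref{eq:hankel}, the two third factors are equal again afterwards. So we can reverse the two flips and merge. In both cases we have only added multiples of~$w$ to other third factors, so these remain independent.
\end{proof}

We now introduce the space to which tokens will be lifted. It is only used to show that certain paths do not exist. Whenever we use it, we may therefore enlarge~$K$ and assume that it is algebraically closed.

Identify $H$ with $H^1\otimes H^1$, where $H^1$ is the dual of the space of binary forms of degree~$2D$. For $x\in K\cup\{\infty\}$, let $E_x\subseteq H^1$ consist of the functionals that vanish on all forms with a zero of order at least~$\sigma$ at~$x$. For a point $s=(q;x,y)$, let $E_s$ be a copy of $E_x\otimes E_y$. It contains $\delta_s=v(s)\otimes v(s)$, and it is spanned by $\delta_s$ if $\sigma=1$. The map $g_e\otimes g_e$ sends $E_s$ onto $E_{e(s)}$. Consider the formal direct sums
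\[
F=\bigoplus_{e,t}G_{e,t},\qquad E=\bigoplus_sE_s,
\]
and the linear map $\pi\colon F\oplus E\to U\otimes V$ that acts on $G_{e,t}$ as $\gamma_{e,t}-\gamma_{e,t-1}$ and places $E_s$ into the room cell of~$s$. For every edge $s\mapsto e(s)$ of $\G$ and every $M\in E_s\cap H_e$, the element
\begin{equation}\label{eq:relation}
(M\text{ in }E_s)+\sum_{t=1}^{2h}(M\text{ in }G_{e,t})-\bigl((g_e\otimes g_e)M\text{ in }E_{e(s)}\bigr)
\end{equation}
is in the kernel of~$\pi$. Let $L$ be the quotient of $F\oplus E$ by the span of these elements. Then $\pi$ is defined on~$L$.

\begin{lemma}\label{lem:independent}
Let $s_1,\dots,s_l$ be points of the form $[u]$ that lie in different components of~$\G$. Then $\delta_{s_1},\dots,\delta_{s_l}$ and the basis vectors of all gates are linearly independent in~$L$.
\end{lemma}
\begin{proof}
Otherwise there is a nonempty sum of elements~\eqref{eq:relation}, for distinct edges and with $M\neq0$, whose component in $E_s$ vanishes for all $s\notin\{s_1,\dots,s_l\}$. We use Lemma~\ref{lem:forest}. An edge from a point to itself cannot occur, because it leaves the component $M-(g_e\otimes g_e)M\neq0$ at this point. So the edges form a finite forest, which has two leaves in the same component of~$\G$. The sum has a nonzero component at each leaf. Hence both leaves are among the~$s_i$, a contradiction.
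\end{proof}

\section{Flips and Reductions}\label{sec:flips}

In this section $D=\sigma=1$, $h=3$, and all gates are full. Let $k\in\N$, put $s_0=[\inn(k,0)]$, and write $\pi(\delta_{[\out(0)]})=a_0\otimes b_0$. Let $U_0$ and $V_0$ be spanned by the blocks and one new vector $a'$ and~$b'$, respectively. The tokens of the core are those of the gates, the token $\pi(\delta_{s_0})$, and
\[
z_1=a_0\otimes b',\quad z_2=a'\otimes b_0,\quad z_3=z(1),\quad z_4=z(\theta),
\]
where
\[
z(\lambda)=(a'+\lambda a_0)\otimes(b'+\lambda^{-1}b_0)=a'\otimes b'+a_0\otimes b_0+\lambda z_1+\lambda^{-1}z_2.
\]
The third factors are distinct basis vectors of~$W$. The size of this core is an absolute constant. For large~$n$, Lemma~\ref{lem:padding} with $\rho=2$ completes it to a scheme $S_k$ of any given rank $r\geq6R$.

Since $z_3-z_4$ is a linear combination of $z_1$ and~$z_2$, we can replace the token $z_3$ by $z_4$ and compensate for this in the third factors belonging to $z_1$ and~$z_2$. Call the resulting scheme~$S_k'$. It is reducible, because it contains the token $z_4$ twice.

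The next lemma provides the obstruction. In the language of additive combinatorics, it gives a transverse set~\cite{BGM} together with a map on it that is linear in each variable. Such maps need not extend to global bilinear maps~\cite{GM}, and so they can obstruct a path even though the sum of the terms does not.

\begin{lemma}\label{lem:closed}
Let $k\notin\Acc$. Extend $L$ by new basis vectors $\hat z_1,\dots,\hat z_4$ with $\pi(\hat z_i)=z_i$. The extended space has a subset $Z$ with the following properties.
\begin{enumerate}
\item The tokens of the core have linearly independent preimages in~$Z$.
\item $\pi$ vanishes on no nonzero element of~$Z$.
\item For every $a\neq0$, the set $Z\cap\pi^{-1}(a\otimes V)$ is a subspace. So is $Z\cap\pi^{-1}(U\otimes b)$ for every $b\neq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{position} is an element $\delta_s+\sum_{t'=1}^t(v(s)\otimes v(s)\text{ in }G_{e,t'})$ of~$L$, where $s$ is in the component of~$s_0$, the rule $e$ applies to~$s$, and $0\leq t\leq2h$. Its image is $\gamma_{e,t}(v(s)\otimes v(s))$. For $t=2h$ it is a multiple of $\delta_{e(s)}$, by~\eqref{eq:relation}. By the factors of an element we mean those of its image.

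Call two blocks adjacent if their tensor product is a cell. Since $h=3$, two blocks have at most one common neighbor. For each block $U'$ of~$U$, define a linear map $\varepsilon_{U'}$ from the sum of the adjacent blocks to~$U'$ by
\[
\varepsilon_{U'}\beta_{e,i}=\varepsilon_{U'}\beta_{e,i+1}=\alpha_{e,i}\qquad\text{whenever $i<h$ and $\alpha_{e,i}$ has image $U'$.}
\]
It is injective on each adjacent block.

For $0\neq a\in U'$, let $Z(a)$ be spanned by the positions with first factor proportional to~$a$ and the elements $x\otimes x'$ of odd gates $G_{e,2i+1}$ with $\alpha_{e,i}(x)=a$. Modulo these gate elements, all these positions are proportional. Let $\zeta\in Z(a)$ and $\pi(\zeta)=a\otimes b$. We claim:
\begin{itemize}
\item[(i)] $\varepsilon_{U'}(b)$ is a multiple of~$a$, and if it is zero, then $\zeta$ is a sum of the gate elements above.
\item[(ii)] If $b=0$, then $\zeta=0$.
\item[(iii)] If $b\neq0$ lies in a single block~$V'$, then $\zeta$ is a multiple of a position.
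\end{itemize}
For (i), note that $\varepsilon_{U'}$ annihilates the second factors of the gate elements, by~\eqref{eq:steps}, and maps those of the positions to nonzero multiples of~$a$. Then (ii) follows, because several odd gates occur only for $U'=U_q$, where each of them involves its own block~$V_{e,1}$. In~(iii), we have $\varepsilon_{U'}(b)\neq0$, so $Z(a)$ contains a position. It even contains one in the cell $U'\otimes V'$. This is clear unless the cell is $U_q\otimes V_{e,1}$. In that case $b$ can only have a component in $V_{e,1}$ if $a\in\alpha_{e,0}(X_e)$, which means that $e$ applies to the point in question. As $\varepsilon_{U'}$ is injective on~$V'$, this position has a second factor proportional to~$b$, and (iii) follows from~(ii).

Symmetrically, for a block $V'$ of $V$ we define $\varepsilon_{V'}$ by $\varepsilon_{V'}\alpha_{e,i-1}=\varepsilon_{V'}\alpha_{e,i}=\beta_{e,i}$ whenever $i>0$ and $\beta_{e,i}$ has image~$V'$. For $0\neq b\in V'$ we define $Z'(b)$ using the even gates. The analogues of (i)--(iii) hold, with $U_{e,h-1}$ in the role of~$V_{e,1}$. Let $Z_0$ be the union of all $Z(a)$ and all~$Z'(b)$. We check (3) for $Z_0$ and a first factor~$a$.

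If $a$ lies in a single block, the set in question is $Z(a)$, by (iii) for the spaces~$Z'(b)$. Otherwise its nonzero elements come from spaces $Z'(b)$ with $b\in V'$, where $V'$ is the unique block adjacent to all blocks in which $a$ has a component. If $\varepsilon_{V'}(a)\neq0$, then (i) determines $b$ up to a scalar, and the set is the subspace $Z'(b)\cap\pi^{-1}(a\otimes V)$. If $\varepsilon_{V'}(a)=0$, then by~(i) the set is contained in $F'\cap\pi^{-1}(a\otimes V)$, where $F'$ is the sum of the gates $G_{e,2i}$ for which $\beta_{e,i}$ has image~$V'$. It equals this subspace: if an element of $F'$ has image $a\otimes b\neq0$, then the rows in the image of $\alpha_{e,i-1}$ show that its component in $G_{e,2i}$ is zero or of the form $x\otimes x'$ with $\beta_{e,i}(x')=b$.

Finally, let
\[
Z=Z_0\cup\bigl(Z(a_0)+K\hat z_1\bigr)\cup\bigl(Z'(b_0)+K\hat z_2\bigr)\cup K\hat z_3\cup K\hat z_4.
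\]
Property (1) follows from Lemma~\ref{lem:independent}, and (2) from~(ii). The set in~(3) for $a=a_0$ becomes $Z(a_0)+K\hat z_1$. The remaining new elements have first factors outside the sum of the blocks. Since $k\notin\Acc$, the point $[\out(0)]$ is not in the component of~$s_0$, so $Z'(b_0)$ contains no position. Hence the elements of $Z'(b_0)+\hat z_2$ have distinct first factors $a'+a''$ with $\varepsilon_{V_*}(a'')=0$. These differ from $a'+a_0$ and $a'+\theta a_0$, because $\varepsilon_{V_*}(a_0)\neq0$. So for each of these first factors the set in~(3) is a line. Second factors are treated in the same way.
\end{proof}

\begin{theorem}\label{thm:flips}
There is an $n_0$ with the following property. Let $K$ be a field that is not algebraic over a finite field, let $n\geq n_0$, let $S^*$ be a scheme of rank $R$ for $n\times n$ matrices, and let $r\geq6R$. Then there are computable sequences of schemes $S_k,S_k'$ of rank~$r$ over~$K_0$, with $S_k'$ reducible, such that:
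\begin{enumerate}
\item If $k\in\Acc$, then $S_k$ and $S_k'$ are connected by flips.
\item If $k\notin\Acc$, then no sequence of flips leads from $S_k$ to a reducible scheme, over any extension of~$K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k\in\Acc$. By Lemmas \ref{lem:conway}, \ref{lem:forest} and~\ref{lem:cross}, flips turn the token $\pi(\delta_{s_0})$ into $a_0\otimes b_0$. In the presence of this token, we can turn $z(\lambda)$ into $a'\otimes b'$ by four flips. We add $\lambda^{-1}a_0\otimes b_0$ to~$z_1$, subtract $\lambda$ times the result from~$z(\lambda)$, subtract $\lambda^{-1}z_2$ from what remains, and restore~$z_1$. We do this for $\lambda=1$ and then backwards for $\lambda=\theta$. The tokens $a_0\otimes b_0,z_1,z_2,z(\theta)$ are independent, so their third factors are determined by the sum of the four terms. Hence the term with the token $a_0\otimes b_0$ is unchanged, and the other three are as in~$S_k'$. Undoing the flips in the gates leads to~$S_k'$. No term is repeated along this path.

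Let $k\notin\Acc$. We claim that every scheme reachable by flips consists of the original padding and a core whose tokens have linearly independent preimages in~$Z$. In such a scheme, no term of the padding shares a factor with another term, and no two terms share a third factor. So a flip adds a multiple of one token of the core to another one. By Lemma~\ref{lem:closed}(3), the same addition can be made with their preimages in~$Z$. The preimages and the third factors remain independent, which proves the claim. If such a scheme were reducible, some tokens of the core with a common factor would be linearly dependent. By parts (2) and~(3) of the lemma, so would be their preimages.
\end{proof}

\begin{corollary}\label{cor:flips}
Let $K$ be as above, $n\geq n_0$ and $r\geq6R(n)$. In level~$r$ of the $(n,n,n)$-flip graph, it is undecidable whether two schemes are connected by flips, and whether a reduction can be reached from a scheme. This holds for schemes as well as for their orbits under the symmetry group.
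\end{corollary}
\begin{proof}
Take an optimal scheme for~$S^*$, and note that all schemes in the orbit of $S'_k$ are reducible.
\end{proof}

If $K$ has characteristic zero and $S^*$ has rational coefficients, then $K_0=\Q$. So we obtain rational inputs, even if the flips may use complex numbers.

\section{Splits and Larger Moves}\label{sec:splits}

The set $Z$ is of no use once splits are allowed, because splits can create arbitrary tokens. We now use restricted gates in order to lift all matrices of small rank in~$\pi(L)$ consistently. Let $c\geq2$ and
\[
\rho=5c^2,\qquad\sigma=(8\eta+1)\rho,\qquad D=(\eta+2)\sigma^2,\qquad h=(2\rho+1)(D+1)^4.
\]
Divide the $2h$ gates of each rule~$e$ into $4\rho+2$ runs of $(D+1)^4$ consecutive gates. All gates are restricted, in such a way that the gates of every run have intersection~$H_e$. An \emph{$l$-grid} is a set of points in one room with at most $l$ different values of~$x$ and at most $l$ different values of~$y$.

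The following lemma is a bivariate form of Sylvester's theorem on Hankel matrices, see~\cite{IK}.

\begin{lemma}\label{lem:hankel}
The spaces $E_s$, for $s$ in a $(2\eta+3)\sigma$-grid, are independent subspaces of~$H$. Every $M\in H$ of rank at most $\sigma$ is a sum of elements of the $E_s$ for $s$ in a $\sigma$-grid. If $M\in H_e$, we can assume that $e$ applies to these points and that the summands are in~$H_e$.
\end{lemma}
\begin{proof}
Since $(2\eta+3)\sigma^2\leq2D+1$, any $(2\eta+3)\sigma$ of the spaces $E_x$ are independent by Hermite interpolation. This gives the first claim.

Let $0\neq\Lambda\in H^1$ have a Hankel matrix of rank at most~$\sigma$. Let $I_i$ be the space of forms of degree~$i$ whose multiples of degree $2D$ are all annihilated by~$\Lambda$, and let $r_i$ be its codimension. Then $r_i=r_{2D-i}$ and $r_D\leq\sigma\leq D$. Let $d\leq D$ be minimal with $I_d\neq0$. For $i\geq d-1$ we have $\dim I_{i+1}>\dim I_i$ and hence $r_{i+1}\leq r_i$. Thus $d=r_{d-1}=r_{2D-d+1}\leq r_D\leq\sigma$. So $\Lambda$ lies in the sum of the at most $\sigma$ spaces $E_x$ given by the roots of a nonzero form in~$I_d$. Call the set of those $x$ where $\Lambda$ has a nonzero component its support. It is well defined by independence.

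Now let $M\in H$ have rank at most~$\sigma$. Every form $\varphi$ of degree $2D$ in the variable~$y$ is a product of two forms of degree~$D$. So the contraction $M_\varphi\in H^1$ of $M$ with $\varphi$ has rank at most~$\sigma$. Any $3\sigma$ of the $E_x$ are independent, so for generic $\lambda$ the support of $M_{\varphi+\lambda\psi}$ is the union of the supports of $M_\varphi$ and~$M_\psi$. Hence a largest support~$A$ contains all others, and $M\in(\sum_{x\in A}E_x)\otimes H^1$. The same holds with the variables exchanged, and the second claim follows by intersecting the two spaces. For an exit~$e$, an element of $H_e$ is the tensor product of an evaluation at the prescribed~$x$ with some $\Lambda\in H^1$, and it suffices to decompose~$\Lambda$.
\end{proof}

Call $\zeta\in L$ \emph{short} if $\rank\pi(\zeta)\leq\rho$ and $\zeta$ has a representative in $F\oplus E$ whose components in the gates have rank at most~$4\rho$ and whose component in $E$ is supported on a $\sigma$-grid in each room. The basis vectors of the gates and the $\delta_s$ are short.

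\begin{lemma}\label{lem:short}
If $\zeta$ is short and $\pi(\zeta)=0$, then $\zeta=0$. If $\zeta,\zeta'$ are short and $\rank\pi(\zeta+\zeta')\leq\rho$, then $\zeta+\zeta'$ is short.
\end{lemma}
\begin{proof}
It suffices to show that every matrix of rank at most $\rho$ in $\pi(L)$ has a short preimage, and that a linear combination of three short elements is zero if its image is zero.

Consider an element of $F\oplus E$ with components $M_{e,t}\in G_{e,t}$ whose image $M$ has rank at most~$\rho$. For $0<t<2h$, the inner cell $(e,t)$ of $M$ contains $\gamma_{e,t}(M_{e,t}-M_{e,t+1})$. The cells with $2\leq t\leq2h-2$ form a block bidiagonal submatrix. The ranks on each of its two diagonals add up to at most~$\rho$, because each is the diagonal of a block triangular submatrix. Including $t=1$ and $t=2h-1$, we get
\[
\sum_{t=1}^{2h-1}\rank(M_{e,t}-M_{e,t+1})\leq4\rho.
\]
So $M_{e,t}$ is constant on one of the runs, and its value $M_e$ there belongs to~$H_e$. The matrices $M_{e,t}-M_e\in G_{e,t}$ have rank at most~$4\rho$. They define an element of~$F$ whose image differs from $M$ only in the room cells. There the difference is a Hankel matrix of rank at most $\rho+2\eta\cdot4\rho=\sigma$. Decomposing it by Lemma~\ref{lem:hankel} gives a short preimage of~$M$.

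Now take representatives of three short elements as in the definition, and a linear combination of them with image zero. The inner cells show that it has the same component $M_e$ in all gates of a rule~$e$. So $M_e\in H_e$, and $\rank M_e\leq12\rho\leq\sigma$. By Lemma~\ref{lem:hankel}, we can remove these components by subtracting elements~\eqref{eq:relation}, for points $s$ in one $\sigma$-grid per rule. What remains is an element of $E$ with image zero that is supported on a $(2\eta+3)\sigma$-grid in each room. By the same lemma it is zero.
\end{proof}

Let $m=\rho+3$, and let $U_0,V_0$ be the sums of the blocks. For $k\in\N$, consider the core whose tokens are those of the gates and the $2m$ tokens
\[
\pi(\delta_{[\inn(k,i)]}),\quad\pi(\delta_{[\out(i)]})\qquad(i=1,\dots,m),
\]
with distinct basis vectors of $W$ as third factors. Its size is $N=O(hD^4)=O(c^{34})$. A \emph{$c$-move} is any replacement of at most $c$ terms by at most $c$ terms with the same sum.

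\begin{proposition}\label{prop:trap}
Let $k\notin\Acc$, and let $S$ be a scheme of rank~$r$ that consists of this core and a $\rho$-padding. Then a sequence of $c$-moves that starts from $S$ and never exceeds rank $r+c$ never goes below rank~$r$.
\end{proposition}
\begin{proof}
Let $z_i\otimes w_i$ $(i=1,\dots,r)$ be the terms of~$S$. By Lemmas \ref{lem:conway}, \ref{lem:forest} and~\ref{lem:independent}, the tokens of the core have linearly independent short preimages $\ell_i\in L$. For each token $z_j=a_j\otimes b_j$ of the padding, adjoin a new basis vector $\ell_j$ with $\pi(\ell_j)=z_j$. Call the resulting space~$L^+$. By the rank of an element we mean the rank of its image.

An element $\zeta+\sum_{j\in I}\lambda_j\ell_j$ of~$L^+$, with $\zeta\in L$, a set $I$ of padding indices, and $\lambda_j\neq0$, is called short if $\zeta$ is short and $\rank\zeta+|I|\leq\rho$. By the definition of a padding, it then has rank exactly $\rank\zeta+|I|$. So Lemma~\ref{lem:short} gives two rules. A short element with image zero is zero, and a sum of short elements whose ranks add up to at most $\rho$ is short. All sums below meet this bound, because $\rho\geq(2c+1)(c+1)+2c$.

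A \emph{lift} of a scheme consists of a space $L^+\oplus Y$, an extension of $\pi$ to it, and a preimage $\hat z$ of $z$ for each term $z\otimes w$, such that
\begin{itemize}
\item[(a)] $\sum\hat z\otimes w=\sum_i\ell_i\otimes w_i$;
\item[(b)] some of the $\hat z$ form a basis of~$Y$, and each $\hat z$ is a short element plus an element of~$Y$;
\item[(c)] if a short element plus an element of $Y$ has image zero, then it is zero;
\item[(d)] all $\ell_i$ are in the span of the~$\hat z$.
\end{itemize}
The scheme $S$ has a lift with $Y=0$. By (b) and~(d), a scheme with a lift has rank at least $r+\dim Y$. It remains to show that if a scheme of rank at most $r+c$ has a lift, then so has the result of a $c$-move. Note that $\dim Y\leq c$, so the short part of each $\hat z$ has rank at most $c+1$.

We first show that for all but $2c(c+1)$ padding indices~$j$, some $\hat z$ is a multiple of~$\ell_j$. Let $U_1$ and $V_1$ be obtained by adjoining to $U_0$ and $V_0$ the factors of the basis of~$Y$. Call $j$ bad if it belongs to a minimal set of at most $c+1$ padding indices whose first factors are dependent modulo~$U_1$, or to such a set for the second factors and~$V_1$. If more than $c(c+1)$ indices were bad for the first reason, we could choose $c+1$ such sets, each containing an index that is not in the previous ones. They would give $c+1$ independent relations modulo $U_1$ among at most $(c+1)^2\leq\rho$ first factors. This is impossible, as these factors are independent modulo $U_0$ and $\dim U_1/U_0\leq c$. So at most $2c(c+1)$ indices are bad.

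Let $j$ be any other padding index. By~(d), some $\hat z$ involves $\ell_j$ with a coefficient $\lambda\neq0$. There is a functional on $U$ that is $1$ on~$a_j$ and vanishes on $U_1$ and on the at most $c$ other first factors of the padding that occur in~$\hat z$. It maps $z$ to~$\lambda b_j$. Likewise, a functional on $V$ maps $z$ to~$\lambda a_j$. Since $z$ has rank one, $z=\lambda z_j$, and $\hat z=\lambda\ell_j$ by~(c).

Now consider a $c$-move. Enlarge $Y$ to a space $Y'$ by a new basis vector $\hat z$ with image~$z$ for each new term. All elements of $Y'$ have rank at most~$2c$. Let
\[
Q=\{\zeta+y\mid\zeta\text{ short},\ y\in Y',\ \pi(\zeta+y)=0\}.
\]
The elements $\zeta$ that occur here have rank at most~$2c$. Hence $Q$ is a subspace, and $Q\cap L^+=0$. We pass to $(L^+\oplus Y')/Q$, which contains~$L^+$. Among the $\hat z$ of the new scheme, choose a basis of their span modulo~$L^+$. It has at most $2c$ elements. Let $Y''$ be its span. We claim that $L^+\oplus Y''$ is a lift of the new scheme.

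For (a), apply a functional on $W$ to the difference of the sums $\sum\hat z\otimes w$ over the removed and over the new terms. The result has image zero, and its component in $L^+$ is a sum of at most $c$ short elements of rank at most $c+1$. So it belongs to~$Q$.

For (b), the component of a vector $\hat z$ in $L^+$, with respect to $L^+\oplus Y''$, is a linear combination of at most $2c+1$ of the preimages. So it is the class of $\zeta+y$, where $y\in Y'$ and $\zeta$ is short of rank at most $(2c+1)(c+1)$. The class of $y$ then lies in~$L^+$. By the definition of~$Q$, it is short of rank at most~$2c$. Hence the component is short.

For (c), let $\zeta$ be short, $y\in Y''$, and $\pi(\zeta+y)=0$. Then $\rank\zeta\leq2c$, and $y$ is the class of an element of $Y'$ plus a short element of rank at most $2c(c+1)$. So $\zeta+y$ is the class of an element of~$Q$.

For (d), let $\psi$ be a functional on $L^+\oplus Y''$ that vanishes on all $\hat z$ of the new scheme. By~(a), we have $\sum_i\psi(\ell_i)w_i=0$. The move has removed at most $c$ terms, so $\psi(\ell_j)=0$ for all but $2c(c+1)+c\leq\rho$ padding indices. The remaining $w_j$ and the third factors of the core are linearly independent. Hence $\psi(\ell_i)=0$ for all~$i$, as required.
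\end{proof}

\begin{theorem}\label{thm:splits}
There is a constant $C$ with the following property. Let $K$ be a field that is not algebraic over a finite field, let $c\geq1$ and $n\geq Cc^{17}$, let $S^*$ be a scheme of rank $R$ for $n\times n$ matrices, and let $r\geq6R$. Then there is a computable sequence of schemes $S_k$ of rank $r$ over $K_0$ such that:
\begin{enumerate}
\item If $k\in\Acc$, then there is a path of overhead~$1$ from $S_k$ to every scheme of rank at most~$R$, in particular to every optimal scheme.
\item If $k\notin\Acc$, then no path of overhead~$c$ leads from $S_k$ to a scheme of rank less than~$r$. This holds over any extension of~$K$, and also if arbitrary $c$-moves are allowed.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $c\geq2$. Choose $C$ so that $4N+3\rho+3\leq n^2$, and let $S_k$ consist of the core above and the padding $P_1\cup P_2$ from Lemma~\ref{lem:padding}. Flips, splits and reductions can be carried out by $2$-moves without additional overhead, so (2) follows from Prop.~\ref{prop:trap}.

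Let $k\in\Acc$. For $i=1,\dots,m$ in turn, Lemmas \ref{lem:conway}, \ref{lem:forest} and~\ref{lem:cross} give a path of overhead~1 that moves the token at $[\inn(k,i)]$ to $[\out(i)]$. There we merge the two terms. This lowers the rank to $r-m=r-\rho-3$. By Lemma~\ref{lem:slices}, we can now remove $P_2$ without exceeding rank~$r$. The remaining scheme has rank at most $3R+4N+3\rho$. By the same lemma, it can be turned into any scheme of rank at most~$R$, and the rank on the way is at most
\[
(3R+4N+3\rho)+R+n^2+3\leq4R+2n^2\leq6R\leq r.\qedhere
\]
\end{proof}

Informally, the theorem says that a bounded local search may be completely stuck or may be able to get all the way to the optimum, and no inspection of the current scheme can always tell which. In particular, no computable limit on the path length is safe for the search procedure of~\cite{KM}.

\begin{corollary}
In both Thm.~\ref{thm:flips} and Thm.~\ref{thm:splits}, the length of a shortest path of the respective kind from $S_k$ to a lower level, for $k\in\Acc$, is not bounded by any computable function of~$k$.
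\end{corollary}
\begin{proof}
The existence of such a path of at most a given length over the algebraic closure of~$K$ is a first-order statement with parameters in~$K_0$. It can be decided by quantifier elimination. For $k\notin\Acc$ it is always false. So a computable bound would allow us to decide~$\Acc$.
\end{proof}

\section{Open questions}

We needed an element of infinite multiplicative order to store the registers. The algebraic closure of $\Z_2$ has no such element, although its elements have arbitrarily large orders.

\begin{question}
Given a scheme over~$\Z_2$, is it decidable whether a reduction becomes reachable by flips over some finite extension of~$\Z_2$?
\end{question}

Our formats are large, and our schemes are a constant factor away from the optimum. We have made no attempt to minimize either.

\begin{question}
Is connectivity by flips over $\Q$ decidable for $3\times3$ matrices? Is it decidable in the lowest level of every format?
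\end{question}

Finally, the tokens of our schemes are linearly dependent. A single global step of linear algebra would therefore improve them, although local moves may be unable to do so.

\begin{question}
Does reachability remain undecidable if every linear dependence among the products $a\otimes b$, $b\otimes w$, or $a\otimes w$ may be used for a reduction?
\end{question}

\end{document}
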